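# The Price of Change in Adaptive Discretization: Tight Regret between Stochastic and Adversarial Lipschitz Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Lipschitz bandits on $[0,1]^d$, the optimal regret is about $T^{(z+1)/(z+2)}$ for stochastic instances of zooming dimension $z$, and $T^{(d+1)/(d+2)}$ against an adversary. Podimata and Slivkins showed that the first rate survives when an adversary interleaves a few stochastic instances, provided that these have tall peaks in disjoint regions. We determine what happens without this proviso.

With $S$ phases, each of zooming dimension $z$, every algorithm has worst-case regret
$$\Omega\Big(T^{\frac{z+1}{z+2}}\cdot S^{\frac1{z+2}-\frac1{d+2}}\Big)$$
against the best fixed arm, and this is tight up to logarithmic factors. If a constant number of instances recur and $z<d$, the stochastic exponent survives exactly up to $T^{z/(z+2)}$ phases. We also find the optimal rate for drifting rewards. One algorithm, which knows only $T$ and $d$, matches all three lower bounds. All results extend to dynamic pricing.

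## 1 Introduction

Adaptive discretization speeds up Lipschitz bandits when few arms are close to optimal. For stochastic rewards, the speed-up is measured by the zooming dimension (Kleinberg et al., 2019; Bubeck et al., 2011). Podimata and Slivkins (2021) extended it to adversarial rewards. Their *adversarial zooming dimension* counts the arms whose cumulative reward is close to the best at some time.

Their main example, Theorem 6.1 in the 2025 version, assigns each round to one of a constant number of stochastic instances of zooming dimension $z$. The rate $T^{(z+1)/(z+2)}$ persists under a separation assumption: each instance rises above a baseline only in its own region, the regions are disjoint, and each peak has constant height. Without separation, two phases can push their bound to the worst case (Section 3). We ask how much of the speed-up any algorithm can keep when every round is easy but the rounds differ.

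**Problem Statement.** The arms are $[0,1]^d$ with the $\ell_\infty$ metric. An oblivious adversary fixes the distributions of independent reward functions $g_t:[0,1]^d\to[0,1]$, whose means $\mu_t$ are 1-Lipschitz. In round $t$ the algorithm plays $x_t$ and sees only $Y_t=g_t(x_t)$. Its regret is
$$\mathrm{Reg}(T)=\max_x\sum_{t\le T}\mu_t(x)-\mathbb E\sum_{t\le T}\mu_t(x_t).$$

Let $\mathrm{Gap}_t(x)=\max\mu_t-\mu_t(x)$. For $z\in[0,d]$ and $\gamma\ge1$, a *$(z,\gamma)$-instance* is one in which, for all $t$ and all $r\in(0,1]$,
$$\{x:\mathrm{Gap}_t(x)\le r\}\ \text{ can be covered by }\gamma r^{-z}\text{ sets of diameter at most } r. \tag{1}$$
We consider three families of $(z,\gamma)$-instances.

- *Phases.* Time splits into at most $S\le T$ intervals, and $\mu_t$ is constant on each.
- *Recurring.* In addition, there are at most $M$ distinct functions $\mu_t$, for a constant $M\ge2$. This is the example of Podimata and Slivkins without separation.
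- *Drift.* The variation $\sum_t\|\mu_{t+1}-\mu_t\|_\infty$ is at most $V\le T$.

**Our Results.** In each family, the minimax regret is
$$T^{\frac{d+1}{d+2}}\cdot\Delta^{\frac{d-z}{d+2}}, \tag{2}$$
with $\Delta$ as follows.

| Family | $\Delta$ | Minimax regret |
|---|---|---|
| Phases | $(S/T)^{\frac1{z+2}}$ | $T^{\frac{z+1}{z+2}}\,S^{\frac1{z+2}-\frac1{d+2}}$ |
| Recurring | $\max\{T^{-\frac1{z+2}},(S/T)^{\frac12}\}$ | $T^{\frac{z+1}{z+2}}+T^{\frac{d+1}{d+2}}(S/T)^{\frac{d-z}{2(d+2)}}$ |
| Drift | $\max\{T^{-\frac1{z+2}},(V/T)^{\frac1{z+3}}\}$ | $T^{\frac{z+1}{z+2}}+T^{\frac{d+1}{d+2}}(V/T)^{\frac{d-z}{(z+3)(d+2)}}$ |

The bounds match up to polylogarithmic factors in the first and third rows, and up to $2^{O(\sqrt{\log T})}=T^{o(1)}$ in the second. For $z<d$ they have three consequences.

- Separation is unnecessary up to $T^{z/(z+2)}$ phases. With polynomially more phases, no algorithm keeps the stochastic exponent, even for $M=2$.
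- The worst-case rate can be beaten polynomially whenever $S$ or $V$ is $T^{1-\Omega(1)}$.
- Restarting a stochastic algorithm at *known* change points guarantees $\tilde O(T^{(z+1)/(z+2)}S^{1/(z+2)})$. The optimal rate is smaller by a factor $S^{1/(d+2)}$, although the change points are unknown.

For example, take dynamic pricing with $z=0$ and $S=T^{1/3}$. Restarting and uniform discretization both guarantee about $T^{2/3}$. The optimal rate is $T^{5/9}$.

**Challenges and Techniques.** The usual lower bound hides a small bump in a plateau. A large near-optimal plateau violates (1), so we add a taller *decoy* that moves between phases. An algorithm that earned even a small fraction of the decoy's height would beat every fixed arm. We place the decoy so that chasing it has nonpositive expected value for every strategy.

For the upper bound, we run exponential weights with a learning rate that is too large for the worst case. This is expensive only when the weights are spread over many cubes. But then (1) says that most of these cubes are poor *in the current round*, whatever their cumulative rewards are. We lend their probability mass to a subroutine that looks for currently good arms, and its profit covers the expense. The subroutine runs on a small random fraction of time blocks, so it meets only that fraction of the changes.

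### 1.1 Related Work

**Lipschitz bandits.** The worst-case rate comes from uniform discretization (Kleinberg and Leighton, 2003; Kleinberg, 2004). The stochastic zooming rate is due to Kleinberg et al. (2019) and Bubeck et al. (2011), with a matching lower bound in Slivkins (2014). These are the cases $S=T$ and $S=1$ of our first row. Our rule for refining a cube is modeled on the instantaneous zoom-in rule of Podimata and Slivkins.

**Changing rewards.** Work on phases and drift mostly studies dynamic regret, whose benchmark is the best arm of each round (Besbes et al., 2014; Slivkins, 2014). Kang et al. (2023) bound it in terms of the per-round zooming dimension, using restarts. Nguyen et al. (2025) obtain the optimal rates $S^{1/3}T^{2/3}$ and $T^{2/3}+V^{1/4}T^{3/4}$ on $[0,1]$, without assumption (1). Such upper bounds apply to our benchmark but do not give (2), and such lower bounds do not apply to it.

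**Borrowed ideas.** Randomly scheduled runs of a stochastic algorithm appear in Auer et al. (2019) and Wei and Luo (2021). Qian and Wei (2026) use negative regret against fixed arms to pay for exploration, with finitely many arms and deterministic losses. The weight doubling in Appendix C follows Littlestone (1988) and Clarkson (1995).

### 1.2 Paper Organization

Section 2 gives the algorithm and Section 3 the theorems. Section 4 proves the upper bound, using two subroutines analyzed in Appendices B and C. Section 5 proves the lower bound and can be read directly after Section 3. Section 6 treats pricing.

Throughout, $d,z,\gamma,M$ are constants and $T$ is sufficiently large. A *dyadic number* is an integer power of two. For a distribution $u$ over arms, $\mu_t(u)$ and $\mathrm{Gap}_t(u)$ denote averages.

## 2 Our Algorithm: Zooming with Side Bets

A dyadic cube $v$ has side $L(v)$ and lowest corner $c(v)\in v$. Cubes are half-open, except along the upper boundary of $[0,1]^d$.

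The algorithm runs in epochs with budgets $R=1,2,4,\dots$. Each epoch starts afresh and uses $\eta=1/R$. Its rounds are shared between a base learner and a number of bettors.

**The base learner.** It keeps a probability density $p_t$, initially uniform. A cube $v$ is *heavy* if $p_t(v)L(v)\ge\eta$, where $p_t(v)$ is its mass. The root is heavy, and so is the parent of a heavy cube. The *active* cubes are the non-heavy children of heavy cubes. They form a partition $A_t$, and their sides are at least $\eta/2$. Let $\pi_t$ put mass $p_t(v)$ on the arm $c(v)$, for each $v\in A_t$.

In every round, the learner sets $p_{t+1}(x)\propto p_t(x)e^{-\eta\hat\ell_t(x)}$, where for $x\in v\in A_t$,
$$\hat\ell_t(x)=\frac{2(1-Y_t)}{p_t(v)}\,\mathbb 1\{\text{round $t$ is given to the base learner and }x_t=c(v)\}-L(v).$$
Let $n_t(r)$ be the number of heavy cubes of side $r$. The *fee* of round $t$ is
$$F_t=2^{d+2}\,\eta\sum_r n_t(r).$$
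Since $\eta\, n_t(r)\le r$, we have $F_t\le2^{d+3}$.

When $n_t(r)>0$, define a distribution $u_{t,r}$ as follows: pick a heavy cube of side $r$ uniformly, then sample from $\pi_t$ conditioned on that cube. Each heavy cube is a union of active cubes, so, as measures,
$$\pi_t\ \ge\ \frac{\eta\, n_t(r)}{r}\,u_{t,r}. \tag{3}$$

**Trackers.** A tracker is run on a sequence of *blocks* of $\ell$ rounds each. In each round it receives a *baseline* distribution $u_t$ and does one of two things.

- It *passes*. An arm is drawn from $u_t$, and the winnings are $W_t=0$.
- It *bets on an arm $x$*. With probability $1/2$, arm $x$ is played and $W_t=Y_t$. Otherwise an arm is drawn from $u_t$ and $W_t=-Y_t$.

A bet has mean winnings $\frac12(\mu_t(x)-\mu_t(u_t))$. In both cases, the expected reward of the round is $\mu_t(u_t)+\mathbb E W_t$. The tracker's *exposure* is a deterministic bound on how far its running winnings within one block can fall below zero.

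Appendices B and C define two trackers, with at most three parameters each. We use all their versions with dyadic parameters in $[T^{-2},T^2]$.

**Bettors.** A bettor consists of a tracker and dyadic numbers $r,n,q\in[T^{-2},T^2]$. The number $B$ of bettors satisfies $\log_2(4T)\le B=O(\log^6T)$. A bettor is *eligible* in an epoch if $q\le\min\{1/2,\eta n/r\}$ and its tracker's exposure is at most $R$.

An eligible bettor *owns* the rounds that are given to it and satisfy $n\le n_t(r)<2n$. Its baseline in such a round is $u_t=u_{t,r}$. It groups its own rounds into consecutive blocks of length $\ell$, and *opens* each block independently with probability $q$. Its tracker runs on the open blocks only. Throughout a closed block it samples from
$$(\pi_t-qu_t)/(1-q),$$
which is a distribution by (3).

The bettor's *account* is the total of its winnings in completed blocks. If the account falls below $-R$, the bettor continues as before, but its tracker always passes. Thus no account falls below $-2R$.

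> **Round $t$ of an epoch with budget $R$**
> 1. Give the round to the base learner with probability $1/2$, and otherwise to a uniformly random bettor.
> 2. If a bettor owns the round, it chooses the arm. Otherwise draw the arm from $\pi_t$.
> 3. Update $p_t$ and the accounts.
> 4. The *deficit* is the sum of this epoch's fees minus the sum of the accounts. End the epoch if it exceeds $2^{d+4}BR$.

An epoch with $R\ge T$ never reaches this threshold, so $R<2T$ always.

## 3 Our Results

Fix a family, take $\Delta$ from the table, and put
$$\varepsilon=(\Delta^{d-z}/T)^{1/(d+2)}.$$
The rate (2) equals $\varepsilon T$. Since $T^{-1/(z+2)}\le\Delta\le1$, we have
$$T^{-1/(z+2)}\le\varepsilon\le\Delta. \tag{4}$$

**Theorem 3.1 (lower bound).** *Let $\gamma\ge\gamma_0:=2\cdot2017^d$. In each family, every algorithm has $\mathrm{Reg}(T)\ge\varepsilon T/32000$ on some instance, even if it knows the family and its parameters.*

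**Theorem 3.2 (upper bound).** *For every $z\in[0,d]$ and $\gamma\geq1$, the algorithm of Section 2 has $\mathrm{Reg}(T)\le\varepsilon T\cdot(\log T)^{O(1)}$ on the phases and drift families. It has $\mathrm{Reg}(T)\le\varepsilon T\cdot2^{O(\sqrt{\log T})}$ on the recurring family.*

Every Lipschitz instance is a $(d,2^d)$-instance with $T$ phases. So the algorithm also has the worst-case guarantee $\tilde O(T^{(d+1)/(d+2)})$.

**Comparison with the adversarial zooming dimension.** Use the deterministic rewards $\frac12+\frac1{2d}\sum_ix_i$ for $T/2$ rounds, and then $\frac12-\frac1{2d}\sum_ix_i$. This is a $(0,(2d)^d)$-instance with two phases, so Theorem 3.2 gives $\tilde O(\sqrt T)$.

All arms tie at time $T$. If the adversarial zooming dimension is $z'$ with multiplier $\gamma'$, its definition therefore forces $\gamma'r^{-z'}=\Omega(r^{-d})$ at $r=T^{-1/(d+2)}$. The bound $\tilde O\big(T(\gamma'/T)^{1/(z'+2)}\big)$ of Podimata and Slivkins is then no better than $T^{(d+1)/(d+2)}$, for any multiplier.

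## 4 Regret Analysis

We use Lipschitz continuity only through the existence of maximizers and the inequality
$$\mu_t(x)\le\mu_t(c(v))+L(v)\qquad\text{for all dyadic cubes $v$ and all }x\in v. \tag{5}$$
We use (1) only through the following consequence. For $s\ge r$,
$$\#\{\text{dyadic cubes of side $r$ that meet }\{\mathrm{Gap}_t\le s\}\}\ \le\ \gamma\,3^d s^{-z}(s/r)^d. \tag{6}$$
Indeed, a set of diameter at most $s$ meets at most $(3s/r)^d$ such cubes. For $s>1$, the right side exceeds the total number $r^{-d}$ of cubes.

Fix an epoch and condition on the history before it. Let $\tau$ be its last round. Sums over $t$ start at its first round. For the analysis, extend the epoch to round $T$ by ignoring step 4.

Let $\mathcal G$ be generated by the assignments in step 1 and by the base learner's own arms and rewards in this extended run. The base learner uses no other information. Hence $\mathcal G$ determines all fees, blocks and baselines, and all $\pi_t$. Given $\mathcal G$, the bettors act independently on fixed, disjoint sets of rounds.

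### Part I: The Cost of One Epoch

**Lemma 4.1.** *For every arm $x$, $\ \mathbb E\sum_{t\le\tau}(\mu_t(x)-\mu_t(\pi_t))\le dR\ln(2R)+\mathbb E\sum_{t\le\tau}F_t$.*

*Proof.* The density $p_{\tau+1}$ is constant on dyadic cubes of side $\eta/2$, so $p_{\tau+1}(x)\le(2R)^d$. Unroll the update and use $e^{-y}\le1-y+y^2$ for $y\ge-1$. This gives
$$\sum_{t\le\tau}\big(\langle p_t,\hat\ell_t\rangle-\hat\ell_t(x)\big)\le dR\ln(2R)+\eta\sum_{t\le\tau}\langle p_t,\hat\ell_t^2\rangle .$$
Write $\mathbb E_t$ for expectation given the past. By (5), $\mathbb E_t\hat\ell_t(x)\le1-\mu_t(x)$. Active cubes are not heavy, so
$$\mathbb E_t\langle p_t,\hat\ell_t\rangle=1-\mu_t(\pi_t)-\sum_{v\in A_t}p_t(v)L(v)\ge1-\mu_t(\pi_t)-\eta|A_t|.$$
Also $\mathbb E_t\langle p_t,\hat\ell_t^2\rangle\le\sum_{v\in A_t} p_t(v)(2/p_t(v)+1)\le3|A_t|$. Finally $4\eta|A_t|\le F_t$, and $\tau$ is a stopping time. ∎

**Lemma 4.2.** *For every arm $x$, $\ \mathbb E\sum_{t\le\tau}(\mu_t(x)-\mu_t(x_t))\le O(BR)$.*

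*Proof.* Set $W_t=0$ outside open blocks. A round without an owner has expected reward $\mu_t(\pi_t)$. In an owned round, let $Z$ indicate that its block is open. Checking $Z=0$ and $Z=1$ shows that the conditional expected reward equals that of
$$\mu_t(\pi_t)+W_t+\frac{Z-q}{1-q}\big(\mu_t(u_t)-\mu_t(\pi_t)\big).$$
The event $\{t\le\tau\}$ is determined by $\mathcal G$ and the blocks completed before round $t$. Given $\mathcal G$, it is therefore independent of $Z$. So the last term contributes zero in expectation.

By Lemma 4.1, the quantity to be bounded is at most $dR\ln(2R)+\mathbb E\sum_{t\le\tau}(F_t-W_t)$. The sum equals the final deficit minus the winnings in unfinished blocks. The deficit grows by at most $2^{d+3}+R$ in a round, so it ends at most $O(BR)$. The unfinished blocks have lost at most $BR$ in total. ∎

### Part II: What the Trackers Earn

In the phases and recurring families, call a block *clean* if all its rounds have the same mean function. In the drift family, call it clean (at precision $\delta$) if its mean functions are within $c_1\delta$ of the first in sup norm. The constant $c_1>0$ is fixed in Appendix B. Other blocks are *dirty*.

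Put $\kappa=0$ in the recurring family and $\kappa=z$ otherwise. A bettor's blocks lie in disjoint time intervals, so at most $S$, respectively $V/(c_1\delta)$, of them are dirty. For $\delta\ge\Delta$, in all three families, this number is at most some
$$D=O(T\Delta^{\kappa+2}). \tag{7}$$

**Lemma 4.3.** *There is $\Phi\ge1$, with $\Phi=O(\log^2T)$ for phases and drift and $\Phi=2^{O(\sqrt{\log T})}$ for the recurring family, such that the following holds. For each dyadic $\delta\in[\Delta,1/2]$, one of our trackers has block length $\ell\le\Phi\delta^{-\kappa-2}$, exposure at most $\Phi\delta^{-\kappa-1}$, and the guarantee below.*

*Fix any sequence of blocks and baselines with $\mathrm{Gap}_t(u_t)\ge\delta$ in every round. With probability at least $1-1/T$, for all $m$, the winnings in the first $m$ blocks are at least*
$$\frac{m\ell\delta}{\Phi}-\Phi\delta^{-\kappa-1}D_m-\Phi\delta^{-z-1},$$
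*where $D_m$ of these blocks are dirty.*

Appendix B proves this for phases and drift, and Appendix C for the recurring family.

### Part III: The Bettors Pay the Fees

**Lemma 4.4.** *There is $R_0=O((B\Phi)^d\,\varepsilon T)$ such that an epoch with $R\ge R_0$ is ended by step 4 with probability at most $1/4$.*

*Proof.* Let $\Gamma$ be the least dyadic number that is at least $2^{d+8}B\Phi\Delta/\varepsilon$. Put
$$K=2\gamma\,3^d(2\Gamma)^{d-z}\varepsilon^{-z}.$$
Since $\Delta^{d-z}=\varepsilon^{d+2}T$, we have $K=O((B\Phi)^d\varepsilon^2T)$. Take $R_0=C(B\Phi)^d\varepsilon T$ with $C$ a large constant. Then $R\ge\varepsilon T$ and $R^2\ge KT$.

Consider the dyadic pairs $(r,n)$ with $r\le 1$ and $1\le n\le\min\{r/\eta,r^{-d}\}$. Charge each nonzero term $2^{d+2}\eta\, n_t(r)$ of a fee to the pair with $n\le n_t(r)<2n$.

Call a pair *cheap* if $r\le\varepsilon$ or $n\le K$. For such a charge, $\eta\,n_t(r)\le\max\{\varepsilon,2K/R\}\le2R/T$. There are at most $B$ possible sides, so cheap pairs are charged at most $2^{d+3}BR$ in total.

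Now fix any other pair, and put $\delta=\Gamma r\ge\Delta$.

*The baseline is poor.* By (6), in any round the number of cubes of side $r$ that meet $\{\mathrm{Gap}_t\le2\delta\}$ is at most
$$\gamma3^d(2\Gamma)^{d-z}r^{-z}\le K/2<n/2.$$
Since $n\le r^{-d}$, some cube misses this set, so $\delta<1/2$. Whenever $n_t(r)\ge n$, at least half of the heavy cubes of side $r$ miss it. Hence $\mathrm{Gap}_t(u_{t,r})\ge\delta$.

*A suitable bettor exists.* Take the tracker of Lemma 4.3, and the least dyadic $q\ge2^{d+6}B\Phi\eta n/\delta$. By the choice of $\Gamma$,
$$q\le\frac{\eta n}{r}\cdot\frac{\varepsilon}{2\Delta}\le\min\Big\{\frac12,\frac{\eta n}r,\frac\varepsilon\Delta\Big\}.$$
By (4) and (7),
$$\delta^{-\kappa-1}\le\delta^{-z-1}\le\varepsilon^{-z-1}\le\varepsilon T,\qquad qD\,\delta^{-\kappa-1}=O(\varepsilon T). \tag{8}$$
In particular the exposure is at most $R$, so this bettor is eligible.

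*Its account covers the charges.* For now, ignore the rule that stops its betting. Let $N$ count the rounds so far with $n\le n_t(r)<2n$. We apply Lemma A.1 first to the assignments, and then, given $\mathcal G$, to the decisions to open blocks. With probability $1-O(T^{-4})$, at all times:

- the bettor has owned at least $N/(4B)-4\ln T$ rounds;
- it has completed $m\ge qN/(8B\ell)-6\ln T$ open blocks;
- at most $2qD+4\ln T$ of these are dirty.

Given $\mathcal G$ and these decisions, the tracker faces a fixed sequence of blocks and baselines. By Lemma 4.3 and (8), with probability $1-O(1/T)$ the account is at all times at least
$$\frac{q\delta N}{8B\Phi}-O(\Phi\,\varepsilon T\ln T)\ \ge\ 2^{d+3}\eta nN-R .$$
On this event the account never falls below $-R$, so the ignored rule never applies. The charges to the pair are at most $2^{d+3}\eta nN$, so they exceed the account by at most $R$.

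There are $O(\log^2T)$ pairs, and they use distinct bettors. Every other account is at least $-2R$. So with probability at least $3/4$, the deficit never exceeds $(2^{d+3}+2)BR\le2^{d+4}BR$. ∎

### Part IV: The Final Bound

Apply Lemma 4.2 to each epoch, with $x$ the best fixed arm. The epochs up to and including the first with $R\ge R_0$ cost $O(BR_0)$ in total. By Lemma 4.4, the $j$-th epoch after these is reached with probability at most $4^{-j}$, and it costs $O(2^jBR_0)$. Hence $\mathrm{Reg}(T)\le O(BR_0)$, which proves Theorem 3.2. ∎

## 5 Lower-Bound Examples

One construction serves all three families.

**Proposition 5.1.** *Let $\Delta\in[T^{-1/(z+2)},1]$ and $\varepsilon=(\Delta^{d-z}/T)^{1/(d+2)}$. Let positive integers $S\le T$ and $m$ satisfy*
$$\max\{2,\ \Delta^2T/S\}\le m\le4\Delta^{-z}.$$
*Every algorithm has regret at least $\varepsilon T/32000$ on some $(z,\gamma_0)$-instance with at most $S$ phases and at most $m$ distinct mean functions. Any two of these functions differ by at most $\Delta$ in sup norm.*

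*Proof.* **The construction.** Put $a=\Delta/1000$, $b=\varepsilon/2000\le a/2$ and $w=\Delta^{1-z/d}/8$. The cubes
$$P=[\tfrac12,\tfrac12+w]^d,\qquad Q=[1-w,1]^d$$
are at distance at least $1/4$.

The cube $Q$ contains $\lfloor w/(22a)\rfloor^d\ge4\Delta^{-z}$ disjoint open balls of radius $11a$. Choose $m$ of them, $Q_1,\dots,Q_m$, with centers $c_j$. The cube $P$ contains
$$K=\lfloor w/(2b)\rfloor^d\ge100\,\Delta^{d-z}\varepsilon^{-d}=100\,\varepsilon^2T\ge100$$
disjoint open balls $P_1,\dots,P_K$ of radius $b$, with centers $y_i$. Define
$$f_0(x)=\max\{-\mathrm{dist}(x,P),\ -10a-\mathrm{dist}(x,Q)\},$$
$$f_{ij}(x)=\max\{f_0(x),\ b-\|x-y_i\|_\infty,\ a-\|x-c_j\|_\infty\}.$$
These functions are 1-Lipschitz, with values in $[-1/2,a]$. The function $f_0$ equals $0$ on $P$ and $-10a$ on $Q$. The second term of $f_{ij}$ (the *bump*) changes it only on $P_i$. The third (the *decoy*) changes it only on $Q_j$. Thus
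$$f_{ij}(y_i)=b,\qquad f_{ij}\le b\,\mathbb 1_{P_i}+a\,\mathbb 1_{Q_j}-10a\sum_{j'\ne j}\mathbb 1_{Q_{j'}}. \tag{9}$$

Split time into $S$ phases of length at most $\ell=\lceil T/S\rceil$. Draw $i$ uniformly once, and draw $j$ uniformly and independently for each phase. Rewards are Bernoulli with mean $\frac14+\frac18f_{ij}$.

We use only one fact about the observations:
$$\text{changing $f$ by $s$ at an arm changes the observation there by KL divergence at most } s^2. \tag{10}$$
It follows from $\mathrm{kl}(p,p')\le7(p-p')^2$ for $p,p'\in[\frac3{16},\frac12]$.

**Every round satisfies (1).** The gap is at most $r$ exactly where $f_{ij}\ge a-8r$. If $r<a/16$, this set is a ball of radius $8r$ around $c_j$, which $16^d$ cubes of side $r$ cover.

If $r\ge a/16$, the set lies within distance $8r$ of $P\cup Q$, so $2(w/r+17)^d$ such cubes cover it. Here $\Delta\le16000r$, so $w/r\le2000r^{-z/d}$. In both cases the count is at most $\gamma_0r^{-z}$.

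**Chasing the decoy does not pay.** Fix $i$, a phase, and the history before it. Let $N_j$ count the plays in $Q_j$ during the phase, and let $N_{-j}=\sum_{j'\ne j}N_{j'}$. Write $\mathbb E_j$ for expectation with decoy $j$, and $\mathbb E_0$ for expectation with no decoy in this phase.

By (10) and the chain rule, the KL divergence from the second law to the first is at most $(11a)^2\,\mathbb E_0N_j$. Put $\beta=\ell(11a)^2$ and $n=\sum_j\mathbb E_0N_j$. Since $\ell\le2T/S$, we have $\beta\le m/8$. Lemma A.2 and $m\ge2$ give
$$\sum_j\mathbb E_jN_j\le(2+2\beta)\,n\le\tfrac54mn,$$
$$\sum_j\mathbb E_jN_{-j}\ge\Big(\frac{m-1}2-\beta\Big)n\ge\tfrac18mn.$$
Hence $\sum_j\mathbb E_j[aN_j-10aN_{-j}]\le0$. So the last two terms in (9) have nonpositive expected total in every phase.

**The bump stays hidden.** Fix the sequence of decoys, and let $H_i$ count all plays in $P_i$. Write $\mathbb E^i$ for expectation with bump $i$, and $\mathbb E^0$ for expectation with no bump. By (10) and Lemma A.2, $\mathbb E^iH_i\le(2+2Tb^2)\,\mathbb E^0H_i$. Therefore
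$$\frac1K\sum_i\mathbb E^iH_i\le\frac{(2+2Tb^2)\,T}{K}\le\frac T2.$$

By (9), the expected regret against the arm $y_i$ is at least $\frac18(bT-bT/2)=\varepsilon T/32000$. Some choice of bump and decoys attains this average. ∎

*Proof of Theorem 3.1.* For phases, $\Delta^2T/S=\Delta^{-z}$, so take $m=\lceil2\Delta^{-z}\rceil$. The case $S=1$ also covers the other two families when $\Delta=T^{-1/(z+2)}$.

In the recurring family with $\Delta=\sqrt{S/T}$, take $m=2$.

For drift with $\Delta=(V/T)^{1/(z+3)}$, take $S=\lceil T\Delta^{z+2}\rceil$ and $m=\lceil2\Delta^{-z}\rceil$. The variation is at most $(S-1)\Delta\le V$. ∎

## 6 Applications: Dynamic Pricing and Reserve Prices

In dynamic pricing, the arm is a price $x\in[0,1]$ and the reward is $x\,\mathbb 1\{v_t\ge x\}$, for independent values $v_t\in[0,1]$. In a second-price auction, $x$ is the reserve price and the seller observes only the revenue. Mean rewards need not be Lipschitz. We define the three families through (1) as before.

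**Corollary 6.1.** *Theorems 3.1 and 3.2 hold for both problems, with $d=1$. For example, $S$ phases of zooming dimension $0$ have minimax regret $\tilde\Theta(T^{1/2}S^{1/6})$.*

*Proof.* In both problems, raising the price by $s$ raises the revenue by at most $s$. This gives (5). The means are upper semicontinuous, so they have maximizers. Hence the upper bound applies.

For the lower bound, take a mean function $\mu=\frac14+\frac18f$ from Section 5. Choose the value distribution so that $\Pr[v\ge x]=\mu(x)/x$ on $[\frac12,1]$ and $\Pr[v\ge x]=\frac12$ on $(0,\frac12]$. This is valid because $\mu(\frac12)=\frac14$, and because $\mu(x)/x$ decreases: $x\mu'(x)\le\frac18<\mu(x)$ almost everywhere.

Sale probabilities at positive prices lie in $[\frac3{16},\frac12]$, and change by at most $s/4$ when $f$ changes by $s$. So (10) holds. The mean revenue equals $\mu$ on $[\frac12,1]$. Below $\frac12$ it is $x/2\le\mu(x)$, which preserves (1) and the upper bound in (9). The proof of Proposition 5.1 now applies unchanged. Pricing is the special case of the auction in which the second value is zero. ∎

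## 7 Conclusion

Without a separation assumption, the rate (2) is the limit of adaptive discretization when easy instances change over time.

One case remains open. If the number $M\geq2$ of recurring instances may grow, Proposition 5.1 shows that the phases rate is still tight for $M\ge\min\{S,(T/S)^{z/(z+2)}\}$. We do not know the rate when $M$ is polynomially large but below this threshold.

Our upper bounds hold in expectation against an oblivious adversary. They complement the bound of Podimata and Slivkins, which can be better when separated instances are interleaved rapidly.

## Appendix A: Probability Tools

**Lemma A.1.** *Let $X_1,X_2,\ldots\in[0,1]$ be adapted, with conditional means $m_s$. With probability at least $1-2T^{-4}$, for all $n$,*
$$\tfrac12\sum_{s\le n}m_s-4\ln T\ \le\ \sum_{s\le n}X_s\ \le\ 2\sum_{s\le n}m_s+4\ln T.$$

*Proof.* By convexity of the exponential, $\exp\sum_s(X_s-2m_s)$ and $\exp\sum_s(m_s/2-X_s)$ are supermartingales. Apply Ville's maximal inequality. ∎

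**Lemma A.2.** *If $0\le X\le\ell$ and $\mathrm{KL}(\mathbb P\|\mathbb Q)\le k$, then $\mathbb E_{\mathbb Q}X\le2\mathbb E_{\mathbb P}X+2\ell k$ and $\mathbb E_{\mathbb P}X\le2\mathbb E_{\mathbb Q}X+2\ell k$.*

*Proof.* The densities satisfy $q\le2p+2(\sqrt p-\sqrt q)^2$, and likewise with $p$ and $q$ exchanged. Multiply by $X$, integrate, and use $\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}(\mathbb P\|\mathbb Q)$. ∎

We also use EXP3.P (Auer et al., 2002, Theorem 6.3). Take two actions, horizon $\ell$, and any fixed reward sequence in $[0,1]$. For a given $\xi\le 1/2$, its regret is $O(\sqrt{\ell\ln(\ell/\xi)}+\ln(\ell/\xi))$ with probability at least $1-\xi$. The same bound holds on any fixed prefix, by setting all later rewards to zero.

Take $\xi=T^{-5}$, and recall the Azuma–Hoeffding inequality. There is then an absolute constant $C_0\geq1$ such that, for $\ell\le T$ and $h=C_0\sqrt\ell\ln T$, each of the following has probability at least $1-T^{-4}$.

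- **(E1)** A given martingale with $\ell$ increments bounded by 2 stays within $h/2$ of its start.
- **(E2)** EXP3.P, rescaled to rewards in $[-1,1]$, has regret at most $h/2$ on every prefix.

## Appendix B: A Tracker That Restarts (Lemma 4.3 for Phases and Drift)

We use a version of stochastic zooming (Kleinberg et al., 2019). We include its standard analysis because we assume only (5) and allow small perturbations.

Keep a partition into dyadic cubes, initially the root. Each cube $v$ has a count $N_v$ of its plays, an average reward $\hat\mu_v$, and a radius $\mathrm{rad}_v=\sqrt{4\ln T/N_v}$. Play $c(v)$ for the cube with the largest index $\hat\mu_v+\mathrm{rad}_v+L(v)$. Unplayed cubes have infinite index. When $\mathrm{rad}_v\le L(v)$, replace $v$ by its children.

**Lemma B.1.** *Let $\mu$ satisfy (1) and (5), and let $\rho\in(0,1]$. Suppose each reward has conditional mean within $\rho$ of $\mu$ at the arm played. Over at most $\ell\le T$ plays, the expected sum of the gaps under $\mu$ is at most $C_1(\rho\ell+\gamma\rho^{-z-1}\ln T)$, where $C_1=C_1(d)\ge1$.*

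*Proof.* By Azuma–Hoeffding and a union bound, with probability at least $1-2T^{-6}$ we always have $|\hat\mu_v-\mu(c(v))|\le\mathrm{rad}_v+\rho$. Assume this. The cube containing a maximizer has index at least $\max\mu-\rho$. So, just before $v$ is played,
$$\mathrm{Gap}(c(v))\le3\,\mathrm{rad}_v+2\rho.$$
A cube is played at most $\lceil4\ln T/L(v)^2\rceil$ times. Apart from $2\rho$ per play, it therefore contributes $O(\ln T/L(v))$. Charging each non-root cube to its parent bounds the total by
$$O\Big(\rho\ell+\ln T+\sum_{v\text{ replaced}}\frac{\ln T}{L(v)}\Big).$$

A replaced cube had $\mathrm{rad}_v\le2L(v)$ before its last play. If $L(v)\ge\rho$, its corner thus has gap at most $8L(v)$. By (6), these cubes contribute $O(\gamma\rho^{-z-1}\ln T)$. If $L(v)<\rho$, then $\ln T/L(v)\le\rho N_v$, and these terms sum to at most $\rho\ell$. ∎

**The tracker.** Its parameters are $\delta$ and $\ell\geq1$. Put $H=\delta\ell/8$. In each block it starts a fresh copy of the algorithm above and bets on the arm which that copy proposes. The copy advances only when the bet's coin selects its arm. Once the winnings of the block leave $(-H,H)$, the tracker passes until the block ends. Its exposure is $H+1$.

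**Analysis.** Put $c_1=1/(2000C_1)$ and $\rho=c_1\delta$. Let $\ell$ be the least dyadic number that is at least $\gamma\rho^{-z-2}\ln T$. Then $\ell\le T^2$. If $\ell>T$, there are no complete blocks and nothing to prove.

Consider a clean block, and ignore the rule for passing. Let $G$ be the sum of $\mathrm{Gap}_t$ over the proposed arms. Apply Lemma B.1 to the block's first mean function. Each proposal is played with probability $1/2$, and gaps within the block differ from those of the first function by at most $2\rho$. So
$$\mathbb EG\le4C_1\rho\ell+2\rho\ell\le\delta\ell/200.$$
By Markov's inequality, $G\le\delta\ell/10$ with probability at least $0.95$. By Kolmogorov's inequality, the martingale part of the winnings stays within $\delta\ell/20$ with probability at least $1-400/(\delta^2\ell)\ge0.95$.

On both events, the winnings after $s$ rounds are at least $\delta s/2-\delta\ell/10$. They therefore reach $H$ without reaching $-H$. So each clean block wins at least $H$ with conditional probability at least $0.9$. Every block wins at least $-2H$.

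By Lemma A.1, with probability at least $1-1/T$, for all $m$ the first $m$ blocks win at least
$$Hm-3H(0.2m+4\ln T+D_m)=0.4Hm-3HD_m-12H\ln T.$$
Since $H=\delta\ell/8=O(\delta^{-z-1}\ln T)$, this is the claim with $\Phi=O(\log^2T)$. ∎

## Appendix C: A Tracker That Remembers (Lemma 4.3 for Recurring Instances)

Here a block has only about $\delta^{-2}$ rounds, which is enough to examine one cube. The search must therefore carry over between blocks, without knowing which instance each block comes from.

**The tracker.** Its parameters are $\delta\in[1/T,1/2]$, $\ell\ge1$ and $\theta\le1/2$. Put
$$\lambda=\lceil\sqrt{\log_2T}\rceil,\quad\Lambda=2^\lambda,\quad J=\log_2(8T),\quad\nu=2^dJ/\theta,\quad h=C_0\sqrt\ell\ln T.$$
*Level* $k\in\{0,\dots,\lambda\}$ has target $g_k=\delta\Lambda^k$. If $g_k\le1$, the level keeps a weight, initially 1, on each dyadic cube of side $g_k/4$. We call these cubes its *leaves*, and write $p$ for the normalized weights.

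The level's *parts* are the maximal dyadic cubes of side at least $g_k/4$ that are leaves or have $p(v)\le\theta$. They form a partition. Each part has a parent of mass above $\theta$, so there are at most $\nu$ parts.

In each block, the tracker picks a level and one of the two modes below uniformly at random. Each combination has probability $\omega=1/(2\lambda+2)$. Write $g=g_k$. If $g>1$, the tracker passes throughout. In either mode, it *stops* (passes for the rest of the block) once the block's winnings fall to $-6h$. Its exposure is thus at most $7h$.

- *Test.* Select one part, each with probability $1/\nu$. With the remaining probability, pass throughout. If $v$ is selected, bet on $c(v)$ in each round with probability $\sigma=\min\{1,8h/(\ell L(v))\}$, and otherwise pass. The part *survives* if the tracker did not stop and
$$\frac{L(v)}{4h}\sum_tW_t\ge g-\tfrac54L(v).$$
In that case, double the weights of all leaves in $v$.
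- *Exploit.* Draw a leaf $v$ from $p$. Run EXP3.P on the two actions "bet on $c(v)$" and "pass", with the winnings as rewards.

**Parameters.** Put $\Psi=(24M)^{\lambda+1}$ and $N=\gamma(18\Lambda)^d\delta^{-z}J$. Let $\theta$ be the largest dyadic number that is at most $1/(N\Psi)$. Let $\ell$ be the least dyadic number with
$$7h\le\omega\delta\ell/(8\Psi).$$
Then $\ell\le\delta^{-2}\,2^{O(\sqrt{\log T})}$ and $\nu\le\delta^{-z}\,2^{O(\sqrt{\log T})}$. In particular the parameters lie in $[T^{-2},T^2]$. Also $\sigma=8h/(\ell L(v))<1$ in every test. As before, we may assume $\ell\le T$.

**One clean block.** Assume (E1) and (E2) in every block, applied to the runs without the stopping rule. For a clean block with mean function $\mu$, define
$$\alpha(x)=\frac1\ell\sum_t\big(\mu(x)-\mu(u_t)\big),\qquad G=\max\alpha\ge\delta.$$
Call a cube $v$ of side at least $g/4$ *plausible* if $\alpha(c(v))\ge g-\frac32L(v)$. We need four facts.

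1. *A surviving part is plausible.* Without stopping, the test's winnings have mean $4h\,\alpha(c(v))/L(v)$. So the test statistic is within $L(v)/4$ of $\alpha(c(v))$.

2. *If $G\ge g$, a tested part that contains a maximizer of $\mu$ survives.* By (5), $\alpha(c(v))\ge g-L(v)$. Also by (5), each round has mean winnings at least $-\sigma L(v)/2=-4h/\ell$. So the running winnings stay above $-5h$, and the tracker does not stop.

3. *If $G<\Lambda g$, at most $N$ cubes are plausible.* The corner of a plausible cube has gap at most $\Lambda g+\frac32L(v)\le6\Lambda L(v)$. Apply (6) to each of the at most $J$ sides.

4. *Exploiting a plausible leaf wins at least $\delta\ell/4-h$.* Such a leaf has $\alpha(c(v))\ge g/2$, so always betting would win at least $\delta\ell/4-h/2$. EXP3.P wins at most $h/2$ less. It also never falls more than $h/2$ behind passing, so the tracker does not stop.

**Many blocks.** We apply Lemma A.1 to three sequences below, for every level and each of the $M$ mean functions. Together with (E1) and (E2), all these events hold with probability at least $1-1/T$.

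Fix $m$, and let $n_k$ count the clean blocks among the first $m$ with $G\ge \delta\Lambda^k$. Then $n_0=m-D_m$ and $n_{\lambda+1}=0$. Suppose first that $n_0>0$. Take the least $k$ with $n_{k+1}\le n_k/(24M)$. Then $n_k\ge n_0(24M)^{-\lambda}>0$, so $g_k\le1$. We work at this level. Let $\phi_s$ be the $p$-mass of plausible leaves at the start of block $s$, with $\phi_s=0$ for dirty blocks.

*One weight grows quickly.* Some mean function accounts for at least $n_k/M$ of the blocks counted by $n_k$. Fix one of its maximizers. In each of these blocks, the part containing it is tested with probability $\omega/\nu$. By fact 2 and Lemma A.1, the weight of its leaf is doubled at least
$$\frac{\omega n_k}{2M\nu}-4\ln T$$
times.

*The total weight grows slowly unless plausible leaves have large mass.* A surviving part $v$ multiplies the total weight by $1+p(v)$. Let $\zeta_s=p(v)$ if block $s$ tests a part $v$ at level $k$, and either $v$ is plausible or the block is dirty. Otherwise let $\zeta_s=0$. By fact 1, the total weight is at most $(4T)^d\exp\sum_{s\le m}\zeta_s$.

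Parts that are not leaves have mass at most $\theta$. So by fact 3, in a clean block with $G<\Lambda g_k$, the conditional mean of $\zeta_s$ is at most $\frac\omega\nu(N\theta+\phi_s)$. In the other $n_{k+1}+D_m$ blocks it is at most $\omega/\nu$.

*Comparing the two.* One weight cannot exceed the total. Taking logarithms and applying Lemma A.1 to the $\zeta_s$ gives
$$\frac{\ln2}2\cdot\frac{\omega n_k}{M\nu}\le\frac{2\omega}\nu\Big(\sum_{s\le m}\phi_s+N\theta n_0+n_{k+1}+D_m\Big)+O(\ln T).$$
Now use $\frac{\ln2}4\ge\frac16$, $\ n_{k+1}\le\frac{n_k}{24M}$, $\ \frac{n_k}{8M}\ge\frac{3n_0}\Psi$ and $N\theta\le\frac1\Psi$. We obtain
$$\sum_{s\le m}\phi_s\ \ge\ \frac{2n_0}\Psi-D_m-O\Big(\frac{\nu\ln T}\omega\Big)\ \ge\ \frac{2m}\Psi-2D_m-O\Big(\frac{\nu\ln T}\omega\Big).$$

Block $s$ exploits a plausible leaf at level $k$ with conditional probability $\omega\phi_s$. By Lemma A.1, the number of blocks that exploit a plausible leaf is at least
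$$\omega m/\Psi-D_m-O(\nu\ln T).$$
This bound also holds trivially when $n_0=0$. By fact 4 and the bound on the exposure, the first $m$ blocks win at least
$$\frac{\delta\ell}4\Big(\frac{\omega m}\Psi-D_m-O(\nu\ln T)\Big)-7hm\ \ge\ \frac{\omega}{8\Psi}\,m\ell\delta-\delta\ell D_m-O(\delta\ell\nu\ln T).$$
By the bounds on $\ell$ and $\nu$, this is the claim with $\kappa=0$ and $\Phi=2^{O(\sqrt{\log T})}$. ∎
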